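# Deterministic Isolation and Exact Learning over Finite Algebras

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we determine which coordinatewise closure properties make a concept easy for the counting teaching assistants of Arvind and Vinodchandran. Fix a finite algebra $\mathbf A$. The targets are its subpowers, that is, the subsets of $A^n$ closed under its operations, and they are accessed by membership queries.

Our main result is an unconditional dichotomy. If $\mathbf A$ has a Siggers term, its subpowers admit a deterministic isolation lemma, and a learner with an SPP-assistant finds an element of any nonempty subpower in time polynomial in $n$. Otherwise no LWPP-assistant suffices, even with a computational oracle. For circuits promised to accept a subpower, satisfiability reduces deterministically to Unique-SAT in the first case and is NP-hard in the second.

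We also classify exact learning, with subpowers represented by circuits. If $\mathbf A$ has a cube term, they are learnable with an SPP-assistant. If it has none, learning them with an SPP-assistant (LWPP-assistant) implies NP $\subseteq$ SPP (respectively, NP $\subseteq$ LWPP).

## 1 Introduction

In Angluin's model of exact learning [1], a learner obtains counterexamples from a teacher who may use unlimited resources to find them. Arvind and Vinodchandran [3] proposed to measure this effort. Their learner talks to a *teaching assistant*, a resource-bounded machine with membership access to the target. They proved that an SPP-assistant suffices for linear spaces over a fixed prime field, and an LWPP-assistant for permutation groups. For 3-CNF, such assistants would put NP inside SPP or LWPP. They attributed the difference to algebraic structure and asked for algorithms for further classes.

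Later work on these counting classes also used groups. Arvind and Kurur [2] found a hidden permutation group with an SPP oracle, which settles the main technical question of [3] and places Graph Isomorphism in SPP. Vinodchandran [22] placed problems on solvable black-box groups in SPP. These arguments follow a chain of subgroups to a point where the object sought is unique. For unstructured sets, uniqueness is obtained by the randomized isolation lemma of Valiant and Vazirani [21].

How much structure is needed to replace the randomness? We answer this question for every coordinatewise closure property over a fixed finite set. Very little is needed. For instance, closure under one arbitrary commutative binary operation is enough.

### Summary of results

A *Siggers term* of a finite algebra $\mathbf A$ is a term operation, not necessarily idempotent, that satisfies
$$s(x,y,z,x)=s(y,x,y,z).$$
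Given such a term, we construct a polynomially bounded, polynomial-time weight function on small sets of tuples, under which every nonempty subpower has a unique heaviest small subset. An SPP-assistant can then supply an element of the target or certify that there is none. Without a Siggers term, every polynomial that recognizes the empty subpower has exponential degree. Together these facts give the dichotomy of Theorem 3.4.

Already for $(\{0,1\},\wedge)$ there are doubly exponentially many subpowers. Thus random hashing and a union bound do not even give the existence of such weights.

In Section 6 we apply the dichotomy to exact learning. The outcome is the following classification of all finite algebras. The degrees of the polynomial time bounds depend on the algebra.

| Algebra | Examples | Finding an element with an SPP-assistant | Learning a circuit with an SPP-assistant |
|---|---|---|---|
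| Cube term | vector spaces, groups, rings, lattices | possible | possible |
| Siggers term, no cube term | $(\{0,1\},\wedge)$ | possible | implies NP $\subseteq$ SPP |
| No Siggers term | $\{0,1\}$ without operations | impossible | implies NP $\subseteq$ SPP |

The linear spaces of [3] belong to the first row, while the solution sets of 3-CNFs share no nontrivial closure property. Permutation groups of growing degree are not covered by our results.

The Siggers condition is also the boundary in the constraint satisfaction dichotomy of Bulatov [7] and Zhuk [24]. Their algorithms work on explicitly listed constraints, whereas we have one relation of unbounded arity behind an oracle. We do not use their theorem. We do borrow the strategy of shrinking domains to absorbing subuniverses and congruence classes [4, 24], the use of forks [8], and the reduction to idempotent algebras [10]. Our main algebraic tool is the Absorption Theorem of Barto and Kozik [4].

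The closest learning results are those of Idziak et al. [14], who learn subpowers with equivalence queries when there is a cube term, and of Chen and Valeriote [11], who classify the prediction of conjunctive queries. Neither bounds the cost of finding counterexamples from membership queries. There are also barriers to isolation procedures that prune a circuit to a single solution with constant probability [5, 12]. They do not apply to our reduction, which makes a sequence of queries about sets of solutions.

Section 2 fixes notation. Section 3 relates isolation to teaching assistants and states the main theorem. Sections 4 and 5 prove its two directions, and Section 6 treats learning.

## 2 Notations and preliminary definitions

We write $[n]=\{1,\dots,n\}$. For a statement $E$, the number $\mathbf 1[E]$ is 1 if $E$ holds and 0 otherwise. Projection onto a set $X$ of coordinates is denoted by $\mathrm{pr}_X$. Tuples over a fixed finite set are encoded in binary.

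The *gap* of a nondeterministic polynomial-time machine is its number of accepting paths minus its number of rejecting paths. The class GapP of these functions is closed under subtraction, uniform exponential sums and uniform polynomial products, relative to any oracle. A language is in SPP if its characteristic function is in GapP. It is in LWPP if this holds after multiplication by a nonzero polynomial-time function of the input length, given in unary. We use the facts that $\mathrm P^{\mathrm{SPP}}=\mathrm{SPP}$, that $\mathrm P^{\mathrm{LWPP}}=\mathrm{LWPP}$, and that an SPP oracle can be removed from a (relativized) GapP computation [13].

*Unique-SAT* is satisfiability for circuits promised to accept at most one input.

### 2.1 Algebras

A *finite algebra* $\mathbf A$ is a nonempty finite set $A$ with a set of operations of positive arity. Its *term operations* are the compositions of these operations and projections. A *subuniverse* is a subset closed under the operations. A *subpower* is a subuniverse of some $\mathbf A^n$, where operations act coordinatewise. The empty set is a subpower. The subpower generated by $W$ is $\langle W\rangle$.

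An operation is *idempotent* if $t(x,\dots,x)=x$, and an algebra is idempotent if all its operations are. In that case singletons and congruence classes are subuniverses. An algebra with at least two elements is *simple* if its only congruences are equality and the full relation. A subset of a product is *subdirect* if it projects onto each factor.

A nonempty subuniverse $C$ of $D$ *absorbs* $D$ with respect to a term $t$ if $t$ takes a value in $C$ whenever at most one of its arguments lies in $D\setminus C$ and the others lie in $C$. We call $D$ *absorption-free* if no $C\ne D$ absorbs it.

We use two known theorems. The second is stated in [4] for Taylor varieties, and an idempotent Siggers term is a Taylor term.

**Theorem 2.1** [9, 15, 18, 20] *A finite idempotent algebra has no Siggers term if and only if one of its subalgebras has a homomorphism onto a two-element algebra all of whose operations are projections.*

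**Theorem 2.2** [4, Theorem 2.3] *Let $M$ and $S$ be finite absorption-free algebras in the variety generated by a finite idempotent algebra with a Siggers term. If a subdirect subuniverse $L\subseteq M\times S$ is connected as a bipartite graph, then $L=M\times S$.*

We next recall the standard passage to an idempotent algebra. Choose a unary term operation $e$ of $\mathbf A$ whose range $B$ is as small as possible. Replacing $e$ by a power, we may assume that it fixes $B$ pointwise. Let $\mathbf B$ be the algebra on $B$ whose operations are the restrictions of all term operations of $\mathbf A$ with range inside $B$. These include the projections and are closed under composition.

By the minimality of $B$, the unary operations of $\mathbf B$ are permutations, so they form a group $G$. Let $\mathbf B_0$ be the algebra on $B$ with all idempotent operations of $\mathbf B$. Every operation $u$ of $\mathbf B$ factors as
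$$u=g\circ u_0,\qquad g\in G,\quad u_0\text{ an operation of }\mathbf B_0, \tag{1}$$
where $g(x)=u(x,\dots,x)$.

**Proposition 2.3**

1. *If $R\subseteq A^n$ is a nonempty subpower of $\mathbf A$, then $R\cap B^n$ is a nonempty subpower of $\mathbf B$, and hence of $\mathbf B_0$.*
2. *If $U\subseteq B^n$ is a subpower of $\mathbf B$, the subpower of $\mathbf A$ that it generates satisfies $\langle U\rangle\cap B^n=U$.*
3. *$\mathbf A$ has a Siggers term if and only if $\mathbf B_0$ does.*

*Proof.* In part 1, closure is clear and $R\cap B^n$ contains $e(R)$. For part 2, if $x=t(u_1,\dots,u_r)\in B^n$ with all $u_j\in U$, then $x=e(t(u_1,\dots,u_r))\in U$.

For part 3, let $s$ be a Siggers term of $\mathbf A$. Factoring the restriction of $e\circ s$ as in (1) gives one for $\mathbf B_0$. Conversely, if $t$ satisfies the identity on $B$, then $t(e(x_1),\dots,e(x_4))$ satisfies it on $A$. ∎

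## 3 Isolation and teaching assistants

We follow the model of [3]. A deterministic polynomial-time learner receives $0^n$ and $0^l$, where $l$ bounds the representation size of the target. It asks yes/no questions of an assistant, which is specified by a nondeterministic polynomial-time machine with the target as oracle.

For an *SPP-assistant*, the gap must be 1 for 'Yes' and 0 for 'No', on every question and every admissible target. For an *LWPP-assistant*, the value 1 is replaced by a nonzero polynomial-time function $f(n)$. A *computational oracle* is an additional oracle that does not depend on the target. A class is *FP-learnable* with an assistant if the learner always outputs a representation of the target.

We also consider a more basic task, namely answering an equivalence query for the empty hypothesis. No representations are involved, so we omit $l$.

**Definition 3.1** Let SUB($\mathbf A$) be the class of all subpowers of $\mathbf A$. It is *FP-searchable* with an assistant if, for every target subpower $R\subseteq A^n$, the learner on input $0^n$ outputs an element of $R$ or correctly reports that $R$ is empty.

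**Definition 3.2** An *isolating weight* for $\mathbf A$ consists of polynomials $k,q$ and a polynomial-time function $\omega$. The function assigns a value in $\{0,\dots,q(n)\}$ to each nonempty $W\subseteq A^n$ with $|W|\le k(n)$. We require that every nonempty subpower $R\subseteq A^n$ has exactly one heaviest subset among these sets.

Unique heaviest objects can be found by counting. The formula in the next proof adapts the one used for linear spaces in [3, Theorem 6.3].

**Lemma 3.3** *For each string $u$ and admissible target $c$, let $V_c(u)$ be a set of strings of a fixed polynomial length, decidable in polynomial time with oracle $c$. Suppose these strings have polynomial-time computable weights in $\{0,\dots,q(|u|)\}$, where $q$ is a polynomial, and each nonempty $V_c(u)$ has a unique heaviest member. Then an SPP-assistant can tell whether $V_c(u)$ is empty and supply every bit of its heaviest member.*

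*Proof.* Let $N_j$ count the members of weight $j$, and let $N_{j,i}$ count those among them whose $i$-th bit is 1. The function
$$\sum_{j}N_{j,i}\prod_{j'>j}(1-N_{j'})$$
is in $\mathrm{GapP}^c$. It vanishes if $V_c(u)$ is empty. Otherwise let $j^*$ be the largest weight that occurs. Terms with $j>j^*$ vanish because $N_{j,i}=0$, and terms with $j<j^*$ vanish because $N_{j^*}=1$. The remaining term is the required bit. Replacing $N_{j,i}$ by $N_j$ gives $\mathbf 1[V_c(u)\neq\emptyset]$. ∎

We can now state the main result.

**Theorem 3.4** *For every finite algebra $\mathbf A$, the following are equivalent.*

1. *$\mathbf A$ has a Siggers term.*
2. *$\mathbf A$ has an isolating weight.*
3. SUB($\mathbf A$) *is* FP*-searchable with an* SPP*-assistant.*
4. SUB($\mathbf A$) *is* FP*-searchable with an* LWPP*-assistant and some computational oracle.*

For $2\Rightarrow3$, apply Lemma 3.3 to the nonempty subsets of the target of size at most $k(n)$, encoded as sorted, padded lists. The implication $3\Rightarrow4$ is immediate. We prove $1\Rightarrow2$ in Section 4 and $4\Rightarrow1$ in Section 5.

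## 4 Isolating subpowers

We first describe the idea. From a sample $W$ of the target $R$ we read off some information about $R$, which we call a label. Labels have polynomially bounded heights, and a sample with the wrong label has too small a height. The correct label specifies polynomially many parts of $R$, such that any sample meeting all of them has the correct label. Each part is simpler than $R$, so we can isolate inside it recursively.

The recursion branches polynomially, so its depth must be constant. We achieve this by shrinking the domains of all coordinates at once.

### 4.1 Rankings and splittings

In this subsection, $\mathcal F$ is a family of nonempty subsets of a finite set $\Omega$.

**Definition 4.1** An *$(h,k)$-ranking* of $\mathcal F$ is a function $\Phi$ from the subsets of $\Omega$ to $\{0,\dots,h\}$ with the following property. Every $R\in\mathcal F$ has a nonempty subset $K(R)$ of size at most $k$, its *kernel*, such that for all $W\subseteq R$,
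$$\Phi(W)\le\Phi(R),\quad\text{with equality if and only if } K(R)\subseteq W.$$

**Definition 4.2** A *$d$-splitting* of $\mathcal F$ assigns a *label* $\lambda(W)$ to each $W\subseteq\Omega$. Each label $\Lambda$ has a *height* $\mathrm{ht}(\Lambda)\in\{0,\dots,d\}$ and a list of at most $d$ subsets of $\Omega$, called *cells*. A label with cells also has an associated family $\mathcal F_\Lambda$ of nonempty sets. For every $R\in\mathcal F$, with $\Lambda=\lambda(R)$, we require:

- (S1) Every $W\subseteq R$ has $\lambda(W)=\Lambda$ or $\mathrm{ht}(\lambda(W))<\mathrm{ht}(\Lambda)$.
- (S2) $\Lambda$ has a cell, and $R\cap X\in\mathcal F_\Lambda$ for each of its cells $X$.
- (S3) Every $W\subseteq R$ that meets all cells of $\Lambda$ has $\lambda(W)=\Lambda$.

**Lemma 4.3** *Suppose $\mathcal F$ has a $d$-splitting and each $\mathcal F_\Lambda$ has an $(h,k)$-ranking $\Phi_\Lambda$. Then*
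$$\Phi(W)=(dh+1)\,\mathrm{ht}(\lambda(W))+\sum_{X\text{ a cell of }\lambda(W)}\Phi_{\lambda(W)}(W\cap X) \tag{2}$$
*is a $(d^2h+dh+d,\ dk)$-ranking of $\mathcal F$.*

*Proof.* Let $R\in\mathcal F$ have label $\Lambda$. Let $K$ be the union, over the cells $X$ of $\Lambda$, of the kernels of $R\cap X$. By (S2), the set $K$ is nonempty, meets every cell, and has at most $dk$ elements.

Let $W\subseteq R$. If $\lambda(W)\ne\Lambda$, then $K\not\subseteq W$ by (S3). Also $\Phi(W)<\Phi(R)$ by (S1), since the sum in (2) lies between 0 and $dh$.

If $\lambda(W)=\Lambda$, compare the sums term by term. We get $\Phi(W)\le\Phi(R)$, with equality exactly when $W$ contains the kernel of every $R\cap X$. ∎

### 4.2 Subdirect products without absorption

For the rest of this section, assume that $\mathbf A$ has a Siggers term, so that $\mathbf B_0$ has one too. All algebraic notions refer to $\mathbf B_0$ until further notice.

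Let $L\subseteq\prod_{i\in I}S_i$. A set $X\subseteq I$ *determines* a coordinate $i$ if any two tuples of $L$ that agree on $X$ also agree at $i$. The following consequence of Theorem 2.2 is familiar in constraint satisfaction, and we include a proof.

**Lemma 4.4** *Let $S_i$, $i\in I$, be finitely many finite, simple, absorption-free algebras in the variety generated by $\mathbf B_0$. Let $L$ be a subdirect subuniverse of their product. For $X\subseteq I$ and $i\in I\setminus X$, either $X$ determines $i$, or*
$$\mathrm{pr}_{X\cup\{i\}}L=\mathrm{pr}_XL\times S_i.$$

*Proof.* Put $M=\mathrm{pr}_XL$ and $L'=\mathrm{pr}_{X\cup\{i\}}L$. We show that if $M$ is absorption-free, then the alternative holds and $L'$ is absorption-free. The lemma follows by induction on $|X|$, since $M$ has one element when $X=\emptyset$.

Relate two elements of $S_i$ if they have a common neighbour in the bipartite graph $L'\subseteq M\times S_i$. This relation is reflexive, symmetric and preserved by the operations, so its transitive closure is a congruence. If this congruence is equality, then $X$ determines $i$ and $L'\cong M$. Otherwise it is the full relation, the graph is connected, and Theorem 2.2 gives $L'=M\times S_i$.

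In the latter case, suppose $E$ absorbs $M\times S_i$. Its projection absorbs $M$, and so equals $M$. For each $u\in M$, the nonempty set $\{a:(u,a)\in E\}$ absorbs $S_i$ by idempotence, and so equals $S_i$. Hence $E=L'$. ∎

### 4.3 The construction

We fix the following data, none of which depends on $n$. Let $D$ range over the subuniverses of $\mathbf B_0$ with $|D|\ge2$.

- If $D$ is not absorption-free, fix an absorbing subuniverse $C_D\ne D$.
- If $D$ is absorption-free, fix a simple quotient $S_D$ and an element of it called 0. The algebra $S_D$ is absorption-free, since preimages of absorbing subuniverses are absorbing.

One term $t$, of some arity $m\ge2$, witnesses all the chosen absorptions. Indeed, a subuniverse that absorbs with respect to either $t_1$ or $t_2$ also absorbs with respect to $t_1(t_2(\cdots),\dots,t_2(\cdots))$, taken with all variables distinct.

**Theorem 4.5** *There are polynomials $h,k$ such that, for every $n$, the nonempty subuniverses of $\mathbf B_0^n$ have an $(h(n),k(n))$-ranking $\Phi$. The value $\Phi(W)$ is computable in time polynomial in $n$ and $|W|$.*

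*Proof.* A *box* is a product $\Omega=D_1\times\dots\times D_n$ of nonempty subuniverses of $\mathbf B_0$. Its *width* is $\max_i|D_i|$.

Partition the coordinates with $|D_i|\ge2$ into two sets. The set $N$ consists of those for which $D_i$ is not absorption-free, and $N'$ consists of the others. For $i\in N$ write $C_i=C_{D_i}$. For $i\in N'$ write $S_i=S_{D_i}$, and let $\bar x_i$ be the image of $x_i$ in $S_i$. Define three families:

- $\mathcal F_0(\Omega)$ consists of all nonempty subuniverses of $\Omega$.
- $\mathcal F_1(\Omega)$ consists of those $R\in\mathcal F_0(\Omega)$ with $\mathrm{pr}_iR\ne D_i$ for all $i\in N$.
- $\mathcal F_2(\Omega)$ consists of those $R\in\mathcal F_0(\Omega)$ with $\mathrm{pr}_iR\ne D_i$ for all $i\in N\cup N'$.

Put $d=|B|(n+1)^m$. We give three $d$-splittings.

**Claim 4.5.1** *$\mathcal F_0(\Omega)$ has a $d$-splitting whose associated families are all $\mathcal F_1(\Omega)$.*

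*Proof.* Say that $W$ *covers* $J\subseteq N$ if some $x\in W$ has $x_i\in C_i$ for all $i\in J$. Let $\lambda(W)$ be the collection of sets of size less than $m$ that $W$ covers. Its height is its cardinality. Condition (S1) holds because $\lambda$ is monotone.

Given a label $\Lambda$, call $J\subseteq N$ *allowed* if all its subsets of size less than $m$ belong to $\Lambda$. Extend each $T\in\Lambda$ to a maximal allowed set $J_T$, by trying the coordinates in increasing order. The cells are
$$X_T=\{x\in\Omega: x_i\in C_i\text{ for all } i\in J_T\},\qquad T\in\Lambda.$$
A set that meets $X_T$ covers $T$, which gives (S3).

For (S2), let $R\in\mathcal F_0(\Omega)$ and $\Lambda=\lambda(R)$. There is a cell because $\emptyset\in\Lambda$. We claim that the allowed sets are exactly those covered by $R$. Covered sets are clearly allowed.

Suppose $J$ is a minimal allowed set that is not covered. Then $|J|\ge m$. Choose distinct $j_1,\dots,j_m\in J$, and tuples $x^1,\dots,x^m\in R$ such that $x^r$ covers $J\setminus\{j_r\}$. At each $i\in J$, at most one of these tuples is outside $C_i$. Hence $t(x^1,\dots,x^m)\in R$ covers $J$, a contradiction.

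Thus $J_T$ is a maximal covered set, and $R\cap X_T$ is a nonempty subuniverse. For $i\in J_T$, its projection at $i$ lies inside $C_i$. For $i\in N\setminus J_T$, the projection is disjoint from $C_i$, by maximality. In both cases it differs from $D_i$. ∎

**Claim 4.5.2** *$\mathcal F_1(\Omega)$ has a $d$-splitting whose associated families are all $\mathcal F_2(\Omega)$.*

*Proof.* Let $I(W)$ be the set of $i\in N'$ for which $\{\bar x_i:x\in W\}=S_i$. Let $F(W)$ be the set of $i\in I(W)$ for which there are $x,y\in W$ with
$$\bar x_i\ne\bar y_i\quad\text{and}\quad \bar x_j=\bar y_j\ \text{ for all } j\in I(W),\ j<i.$$
The label of $W$ is $(I(W),F(W))$, and its height is $(n+1)|I(W)|+|F(W)|$. If $W\subseteq R$, then $I(W)\subseteq I(R)$. When these sets are equal, $F(W)\subseteq F(R)$. This proves (S1).

The label $(I,F)$ has one cell
$$X_b=\{x\in\Omega:\bar x_i=b_i\text{ for all } i\in F\}$$
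for each $b\in\prod_{i\in F}S_i$ with at most one nonzero entry. If $F$ is empty, the single cell is $\Omega$.

Let $R\in\mathcal F_1(\Omega)$ have label $(I,F)$, and let $L$ be its image in $\prod_{i\in I}S_i$. Then $L$ is subdirect, and it has two further properties.

(a) *Each $i\in I\setminus F$ is determined by the coordinates of $F$ that precede it.* By the definition of $F$, it is determined by the preceding coordinates of $I$. The statement follows by induction on $i$.

(b) *$\mathrm{pr}_FL=\prod_{i\in F}S_i$.* No $i\in F$ is determined by the preceding coordinates of $F$, so Lemma 4.4 applies to each in turn.

By (b) and idempotence, each $R\cap X_b$ is a nonempty subuniverse. By (a), the value $\bar x_i$ is constant on it for every $i\in I$, so its projection at $i$ differs from $D_i$. At the coordinates in $N\cup(N'\setminus I)$, already the projection of $R$ differs from $D_i$. This proves (S2).

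For (S3), let $W\subseteq R$ meet all the cells. Clearly $F\subseteq I(W)$. Let $i\in I\setminus F$ and $a\in S_i$. We must find $x\in W$ with $\bar x_i=a$.

Choose a minimal $F'\subseteq F$ that determines $i$. It is nonempty because $L$ is subdirect and $|S_i|\ge2$. Pick $j\in F'$. Since $F'\setminus\{j\}$ does not determine $i$, property (b) and Lemma 4.4 give a tuple $z\in L$ that is zero on $F'\setminus\{j\}$ and has $z_i=a$.

Let $b$ have entry $z_j$ at $j$ and zeros elsewhere, and take $x\in W\cap X_b$. The image of $x$ agrees with $z$ on $F'$, so $\bar x_i=a$. Hence $I(W)=I$.

Finally, let $i\in F$. Take $x\in W\cap X_0$ and $y\in W\cap X_b$, where $b_i\ne0$. Their images differ at $i$ and agree on the earlier coordinates of $F$. By (a), they agree on all earlier coordinates of $I$. Hence $F(W)=F$. ∎

**Claim 4.5.3** *If $\Omega$ has width $r\ge2$, then $\mathcal F_2(\Omega)$ has a $d$-splitting whose associated families have the form $\mathcal F_0(\Omega')$, with $\Omega'$ a box of width less than $r$.*

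*Proof.* The label of $W$ is $(P_1,\dots,P_n)$, where $P_i=\mathrm{pr}_iW$, and its height is $\sum_i|P_i|$. If $\Omega'=\prod_iP_i$ is a box of width less than $r$, the associated family is $\mathcal F_0(\Omega')$, and the cells are the sets $\{x\in\Omega':x_i=a\}$ for $i\in[n]$ and $a\in P_i$. Otherwise there are no cells.

For $R\in\mathcal F_2(\Omega)$, each projection is a nonempty subuniverse with fewer than $r$ elements. By idempotence, $R$ meets each cell in a nonempty subuniverse, which gives (S2). Condition (S1) holds because projections are monotone. A subset of $R$ that meets all cells has the same projections as $R$, which gives (S3). ∎

A box of width 1 contains one tuple, and $\Phi(W)=|W|$ is a $(1,1)$-ranking of its family $\mathcal F_0$. Using the three claims and Lemma 4.3, induction on the width gives a ranking of $\mathcal F_0(B^n)$.

The recursion (2) has depth at most $3(|B|-1)$, so $h$ and $k$ are bounded by fixed polynomials in $d$. Each call makes at most $d$ further calls, on subsets of $W$. Labels, heights and membership in cells are computable in time polynomial in $n$ and $|W|$, directly from their definitions. This proves the theorem. ∎

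*Proof of Theorem 3.4, $1\Rightarrow2$.* Take $\Phi$ and $k=k(n)$ from Theorem 4.5. For nonempty $W\subseteq A^n$ with $|W|\le k$, put
$$\omega(W)=(k+1)\,\Phi(W\cap B^n)+k-|W|.$$
Let $R$ be a nonempty subpower of $\mathbf A$. By Proposition 2.3, the set $R\cap B^n$ has a kernel $K$. Among the subsets of $R$, those that maximize the first term are exactly the supersets of $K$. Since $0\le k-|W|\le k$, the unique heaviest subset is $K$. ∎

## 5 Algebras without a Siggers term

We now assume that $\mathbf A$ has no Siggers term. By Proposition 2.3 and Theorem 2.1, the algebra $\mathbf B_0$ has a subalgebra $C$ with a homomorphism $\pi$ onto an algebra $\{0,1\}$ whose operations are projections.

Let $\beta$ be a tuple that lists the elements of $B$. For $Y\subseteq\{0,1\}^k$, define
$$R_Y=\{g(\beta,x): g\in G,\ x\in C^k,\ \pi(x)\in Y\}\subseteq B^{|B|+k},$$
where $g$ and $\pi$ act coordinatewise.

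**Proposition 5.1** *$R_Y$ is a subpower of $\mathbf B$. It is the disjoint union of the nonempty sets $R_{\{y\}}$ for $y\in Y$.*

*Proof.* The first $|B|$ entries of $g(\beta,x)$ determine $g$. The tuple therefore determines $x$, which gives disjointness.

Apply an operation $u$ of $\mathbf B$ to tuples $g_j(\beta,x^j)\in R_Y$, for $j\in[r]$. By (1), the operation $u(g_1(\cdot),\dots,g_r(\cdot))$ equals $g\circ u_0$ with $u_0$ idempotent. The result is therefore $g(\beta,u_0(x^1,\dots,x^r))$. It lies in $R_Y$, because $\pi(u_0(x^1,\dots,x^r))$ is one of the $\pi(x^j)$. ∎

Introduce a variable $z_x$ for each $x\in A^n$. A polynomial *recognizes emptiness* if, for every subpower $R\subseteq A^n$ of $\mathbf A$, the substitution $z_x=\mathbf 1[x\in R]$ gives the value $\mathbf 1[R=\emptyset]$.

When $\mathbf A$ is not idempotent, membership of a single tuple in $\langle R_Y\rangle$ may depend on many elements of $Y$. We get around this by counting monomials.

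**Theorem 5.2** *Let $\mathbf A$ have no Siggers term and let $n>|A|$. Over any field, a polynomial that recognizes emptiness has degree at least*
$$\frac{2^{\,n-|A|}}{\log_2(|A|^n+1)}.$$

*Proof.* On a finite family of sets, the functions $R\mapsto\mathbf 1[U\subseteq R]$, with $U$ in the family, form a basis of the space of all field-valued functions. Indeed, their matrix is unitriangular when the sets are ordered by size.

Let $\nu(\mathbf A)$ be the number of nonzero coefficients in the expansion of $\mathbf 1[R=\emptyset]$ in this basis, on the subpowers of $\mathbf A$ of arity $n$. Define $\nu(\mathbf B)$ in the same way.

On subpowers of $\mathbf A$, a monomial $\prod_{x\in T}z_x$ equals the basis function $\mathbf 1[\langle T\rangle\subseteq R]$. So if a polynomial of degree $\delta$ recognizes emptiness, then
$$\nu(\mathbf A)\le(|A|^n+1)^\delta .$$

Now write the expansion for subpowers $S$ of $\mathbf B$ as
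$$\mathbf 1[S=\emptyset]=\sum_U c_U\,\mathbf 1[U\subseteq S]. \tag{3}$$
Substituting $S=R\cap B^n$ and using Proposition 2.3(1) gives
$$\mathbf 1[R=\emptyset]=\sum_Uc_U\,\mathbf 1[\langle U\rangle\subseteq R].$$
The sets $\langle U\rangle$ are distinct by Proposition 2.3(2). Hence $\nu(\mathbf A)=\nu(\mathbf B)$.

Finally, put $k=n-|B|$ and substitute $S=R_Y$ in (3). By Proposition 5.1, each function $Y\mapsto\mathbf 1[U\subseteq R_Y]$ is either zero or of the form $\mathbf 1[Z\subseteq Y]$. But the unique expansion of $\mathbf 1[Y=\emptyset]$ is
$$\sum_{Z\subseteq\{0,1\}^k}(-1)^{|Z|}\,\mathbf 1[Z\subseteq Y],$$
which has $2^{2^k}$ nonzero terms. Thus $\nu(\mathbf B)\ge2^{2^k}$. Taking logarithms proves the theorem. ∎

*Proof of Theorem 3.4, $4\Rightarrow1$.* Run the learner on the empty target. For each of its questions, the assistant's gap divided by $f(n)$ is a rational polynomial in the $z_x$. Its degree is at most the number of membership queries on a path. A computational oracle affects only the coefficients.

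Take this polynomial for each 'Yes' answer and one minus it for each 'No' answer, and multiply them all. On a subpower $R$, the product is 1 if all these answers are repeated, and 0 otherwise. If they are repeated, the learner reports that the target is empty, so $R=\emptyset$.

The product therefore recognizes emptiness and has degree polynomial in $n$. By Theorem 5.2, $\mathbf A$ has a Siggers term. ∎

The same constructions give a dichotomy without oracles. Let SAT($\mathbf A$) be satisfiability for circuits that are promised to accept a subpower of $\mathbf A$.

**Corollary 5.3** *Let $\mathbf A$ be a finite algebra.*

1. *If $\mathbf A$ has a Siggers term, then* SAT($\mathbf A$) *has a deterministic polynomial-time Turing reduction to Unique-SAT in which every query obeys the promise. Moreover, every* NP *language with a verifier whose witness sets are subpowers of $\mathbf A$ is in* SPP.
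2. *If $\mathbf A$ has no Siggers term, then* SAT($\mathbf A$) *is* NP*-hard.*

*Proof.* For part 1, let $R$ be the accepted set. For $j=q(n),q(n)-1,\dots,0$, ask whether $R$ has a nonempty subset of size at most $k(n)$ and weight $j$. Stop at the first 'Yes'. Each query has at most one solution when subsets are encoded as sorted, padded lists. The SPP bound follows from Lemma 3.3.

For part 2, take a 3-CNF with $v$ variables. Consider the tuples $(z,x)\in A^{|B|}\times A^v$ that satisfy
$$(z,x_i,x_j,x_k)\in\langle R_Y\rangle$$
for every clause, where $i,j,k$ are its variables and $Y\subseteq\{0,1\}^3$ is its set of satisfying assignments. These tuples form a subpower with an easily constructed circuit.

By Proposition 2.3, this subpower is nonempty exactly when the conditions can be met with $R_Y$ in place of $\langle R_Y\rangle$. In that case $z=g(\beta)$ for a single $g\in G$, and $\pi(g^{-1}(x_i))$ defines a satisfying assignment on the variables that occur. Conversely, a satisfying assignment lifts to a solution with $z=\beta$. ∎

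**Remark.** If $\mathbf A$ is idempotent and $|A|\ge2$, every set with at most one tuple is a subpower, so Unique-SAT reduces to SAT($\mathbf A$). For these algebras, part 1 makes the two problems equivalent.

## 6 Learning subpowers via teaching assistants

Let CIRC($\mathbf A$) be the subclass of Boolean circuits consisting of those that accept subpowers of $\mathbf A$. The learner must output a circuit that accepts exactly the target. We do not assume that the circuits of this subclass can be recognized efficiently.

A *cube term* is a term operation $t$ that satisfies a list of identities $t(u_1,\dots,u_r)=y$, where all $u_j\in\{x,y\}$ and each position holds $x$ in at least one identity. Cube terms are idempotent. Examples are $x_1x_2^{-1}x_3$ in a group and the median in a lattice.

A *fork* of $W\subseteq A^n$ is a triple $(i,a,b)$ for which some $x,y\in W$ agree before position $i$ and have $x_i=a$ and $y_i=b$. We need two known results.

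**Theorem 6.1** [6, 14] *Let $\mathbf A$ be a finite algebra with a cube term. There are a constant $r$ and a polynomial-time algorithm with the following property. Suppose a subset $W$ of a subpower $R\subseteq A^n$ has the same forks as $R$, and the same projection onto every set of at most $r$ coordinates. Then $W$ generates $R$, and on input $W$ and $x\in A^n$ the algorithm decides whether $x\in R$.*

**Theorem 6.2** [17] *A finite idempotent algebra without a cube term has subuniverses $\emptyset\ne C\subsetneq D$ such that $D^k\setminus(D\setminus C)^k$ is a subpower for every $k\ge1$.*

**Theorem 6.3** *If a finite algebra $\mathbf A$ has a cube term, then* CIRC($\mathbf A$) *is* FP*-learnable with an* SPP*-assistant. The learner runs in time polynomial in $n$ and also finds a generating set of the target.*

*Proof.* Let $\mathbf A'$ be the idempotent algebra on $A$ whose only operation is the cube term. No projection on a two-element set satisfies the cube identities. Hence $\mathbf A'$ has a Siggers term by Theorem 2.1, and an isolating weight by Theorem 3.4.

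Let $R$ be the target, and take $r$ from Theorem 6.1. Consider the following polynomially many sets:

- $\{x\in R:\mathrm{pr}_Tx=b\}$, for $T\subseteq[n]$ with $|T|\le r$ and $b\in A^T$;
- $\{(x,y)\in R\times R: x_j=y_j\text{ for all }j<i,\ x_i=a,\ y_i=b\}$, for $i\in[n]$ and $a,b\in A$.

Each is a subpower of $\mathbf A'$, and membership in it can be tested with at most two queries to $R$. By Lemma 3.3, one SPP-assistant lets the learner find an element of each nonempty set in this list.

Let $W$ collect all tuples of $R$ obtained in this way. It satisfies the hypothesis of Theorem 6.1. The learner outputs a circuit that runs the membership algorithm with $W$ built in. ∎

For the converse, we encode monotone Boolean functions as subpowers. The difficulty is to keep their circuits small when $\mathbf A$ is not idempotent.

**Theorem 6.4** *Let $\mathbf A$ be a finite algebra without a cube term. If* CIRC($\mathbf A$) *is* FP*-learnable with an* SPP*-assistant, then* NP $\subseteq$ SPP. *The same holds with* LWPP *in both places.*

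*Proof.* Apply Theorem 6.2 to the algebra of all idempotent term operations of $\mathbf A$. Pick $b\in C$ and $a\in D\setminus C$, and let $\alpha$ list the elements of $A$. For $k\ge1$, define a subpower of $\mathbf A$ by
$$E_k=\big\langle\{(\alpha,x):x\in\{a,b\}^k,\ x\ne(a,\dots,a)\}\big\rangle .$$
A term that produces the prefix $\alpha$ from these generators is idempotent. Hence $(\alpha,a,\dots,a)\notin E_k$.

Let $\mathrm{val}(x)$ be the set of entries of $x$, and put
$$\mathcal U=\{(z,\mathrm{val}(x)):k\ge1,\ (z,x)\in E_k\}.$$
This is a fixed finite set. It contains $(\alpha,\{b\})$ and $(\alpha,\{a,b\})$, but not $(\alpha,\{a\})$.

**Claim 6.4.1** *For each $k\ge1$, the set $E'_k=\{(z,x)\in A^{|A|}\times A^k:(z,\mathrm{val}(x))\in\mathcal U\}$ is a subpower.*

*Proof.* If $\sigma:[k']\to[k]$ is onto, the homomorphism $(z,x)\mapsto(z,x\circ\sigma)$ sends generators of $E_k$ to generators of $E_{k'}$. It therefore sends $E_k$ into $E_{k'}$.

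Choose $M$ so that every member of $\mathcal U$ arises from some $E_j$ with $j\le M$. Let $x^{(M)}$ be the tuple that repeats each entry of $x$ exactly $M$ times. If $y$ has length at most $M$ and $\mathrm{val}(y)=\mathrm{val}(x)$, then $x^{(M)}=y\circ\sigma$ for some onto $\sigma$.

It follows that $(z,x)\in E'_k$ if and only if $(z,x^{(M)})\in E_{kM}$. So $E'_k$ is the preimage of a subpower under a homomorphism. ∎

For an upward closed family $\mathcal T$ of nonempty subsets of $[k]$, let
$$Q_{\mathcal T}=\{(z,x)\in A^{|A|}\times A^k:(z,\mathrm{val}(\mathrm{pr}_Tx))\in\mathcal U\text{ for all }T\in\mathcal T\}.$$
By the claim, this is a subpower. By upward closure, $(z,x)\notin Q_{\mathcal T}$ exactly when some $V\subseteq\mathrm{val}(x)$ satisfies
$$(z,V)\notin\mathcal U\quad\text{and}\quad\{i:x_i\in V\}\in\mathcal T.$$
Thus membership in $Q_{\mathcal T}$ needs at most $2^{|A|}$ membership tests in $\mathcal T$.

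Moreover, $Q_{\mathcal T}$ determines $\mathcal T$. If $x$ equals $a$ on $T$ and $b$ elsewhere, then $(\alpha,x)\notin Q_{\mathcal T}$ exactly when $T\in\mathcal T$.

Let $\varphi$ be a CNF with at least one clause, and identify $[k]$ with the literals on its variables. Let $\mathcal T_0$ consist of the sets that contain a complementary pair. Let $\mathcal T_1$ consist of these and the sets that meet every clause. Then $Q_{\mathcal T_0}=Q_{\mathcal T_1}$ if and only if $\varphi$ is unsatisfiable. Circuits for both subpowers can be built in polynomial time.

We finish as in [3, Theorem 7.4]. Run the learner on both targets, with a common size bound. It is deterministic, so its two outputs coincide exactly when the targets do. The circuits answer the assistant's membership queries, and both targets are admissible for every $\varphi$. The assistant's answers therefore form a language in SPP, and unsatisfiability is in $\mathrm P^{\mathrm{SPP}}=\mathrm{SPP}$.

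For LWPP, pad the queries so that their length determines $n$, and use $\mathrm P^{\mathrm{LWPP}}=\mathrm{LWPP}$. Both classes are closed under complement. ∎

Unlike Theorem 3.4, this negative result is conditional. The next proposition shows that an unconditional version would prove $\mathrm{PH}\not\subseteq\mathrm{SPP}$. Its proof uses the halving idea behind the partial identifiers of Wigderson and Yehudayoff [23].

**Proposition 6.5** *If* PH $\subseteq$ SPP*, then the class of all circuits, and hence each* CIRC($\mathbf A$)*, is* FP*-learnable with an* SPP*-assistant.*

*Proof.* For a set $S$ of labelled examples, let $N(S)$ count the circuit descriptions of length at most $l$ that are consistent with $S$. When $N(S)\ge1$, approximate counting with a PH oracle [19] deterministically computes an integer $\tau(S)$ within 1 of $4\log_2N(S)$. Put $\psi(S)=|S|+\tau(S)$.

For a concept $c$ of size at most $l$, let $S_c$ be the first set consistent with $c$ that minimizes $\psi$. Comparison with the empty set gives $-1\le\psi(S_c)\le4l+5$ and $|S_c|\le4l+6$. So $S_c$ can be computed from a circuit for $c$ with a PH oracle.

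Suppose another concept $c'$ of size at most $l$ is consistent with $S_c$. Take a point where $c$ and $c'$ differ. Adding this point to $S_c$ with one of its two labels at least halves $N$, and so decreases $\psi$. By minimality, that label is the one given by $c'$. Hence $\psi(S_{c'})<\psi(S_c)$.

Therefore, among the concepts $c$ for which $S_c$ is consistent with the target, the target uniquely minimizes $\psi(S_c)$. Name each concept by its first circuit description, give it weight $4l+5-\psi(S_c)$, and apply Lemma 3.3. The PH oracle can be removed because it lies in SPP. ∎

**Remark.** Sufficiently strong circuit lower bounds imply NP $\subseteq$ SPP [16]. Theorem 6.4, like the result on 3-CNF in [3], is thus best read as saying that a learner would require a derandomization valid for all of NP.

## 7 Conclusions

For subpowers of a fixed finite algebra, we have identified the structure that counting assistants need. A Siggers term is necessary and sufficient for deterministic isolation and for finding an example. A cube term is sufficient for exact learning by circuits with an SPP-assistant, and it is necessary unless NP $\subseteq$ SPP.

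The degree of our polynomial bounds grows with the size of the algebra and with the arity of its absorbing terms. We do not know the best possible dependence. It would also be interesting to find a single isolation lemma that covers both subpowers and permutation groups of growing degree.
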